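\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage,lmodern,enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\complex}{\mathcal{C}}
\newcommand{\other}{\mathcal{Q}}
\newcommand{\VC}{\mathcal{V}_\complex}
\newcommand{\VCmod}{\overline{\mathcal{V}}_\complex}
\newcommand{\VCP}{\overline{\mathcal{V}}_\complex^+}
\newcommand{\decomp}[2]{\mathcal{D}_{#1}(#2)}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ind}{\mathbf{1}}

\title{Decomposition Polyhedra via Midpoint Convexity}
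\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the structure theorem of Brandenburg, Grillo, and Hertrich on writing a continuous piecewise linear function as a difference of convex ones over a fixed polyhedral complex. The theorem says that these decompositions form a polyhedron, namely an intersection of two translates of a cone, that the reduced decompositions fill out its bounded faces, and that every minimal decomposition is a vertex. We derive all of this from one elementary fact: on a fixed complex, finitely many midpoint inequalities imply convexity. It does not matter which inequalities these are. As a result, the proof needs no weights, no balancing condition, no general position argument, and no connectivity argument.
\end{abstract}
\maketitle

\section{Introduction}

A continuous piecewise linear (CPWL) function is easiest to handle when it is convex, because it is then a maximum of finitely many affine functions. Many CPWL functions in optimization and machine learning, such as those computed by ReLU networks, are not convex. However, each of them has the form $f=g-h$ with $g$ and $h$ convex and CPWL \citep{melzer,KS87}, which makes the methods of DC programming available \citep{lethi}. The pair $(g,h)$ is far from unique, and its usefulness depends on how many pieces $g$ and $h$ have. If one prescribes where the two functions are allowed to bend, one arrives at the following task.

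\begin{problem}\label{problem}
Let $f$ be affine on each region of a polyhedral complex $\complex$. Describe the set of all decompositions $f=g-h$ into convex functions with the same property, and locate those with few pieces.
\end{problem}

The main result of \citet{BGH} solves Problem~\ref{problem}. Modulo affine functions, the decompositions form a polyhedron $\decomp{\complex}{f}$, which is isomorphic to an intersection of two translates of a cone. A decomposition lies in a bounded face exactly when $g$ and $h$ have no common convex summand. It is a vertex exactly when it cannot be coarsened, and in particular whenever its numbers of pieces are minimal. We call these statements together the \emph{structure theorem}.

\subsection{Our Contributions}

We prove the structure theorem in every dimension and for every complete polyhedral complex, regular or not. The only inputs are the textbook facts recalled in Section~\ref{sec:prelims}.

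\subsubsection*{Test Sets}
In Section~\ref{sec:midpoints}, we show that convexity on $\complex$ follows from finitely many inequalities of the form $u(x+e)+u(x-e)\geq 2u(x)$ (Lemma~\ref{lem:test}). The reason is that the slack of this inequality is itself piecewise linear in $(x,e)$. We then observe that \emph{any} such finite list recognizes affine functions (Corollary~\ref{cor:cone}) and coarsenings (Lemma~\ref{lem:coarsening}). Hence the inequalities do not have to be matched with the faces of $\complex$, and this is where the simplification comes from.

\subsubsection*{Decomposition Polyhedra}
In Section~\ref{sec:decomp}, we read off the structure theorem. Our Proposition~\ref{prop:polyhedron}, Theorem~\ref{thm:reduced}, Proposition~\ref{prop:faces}, Theorem~\ref{thm:vertices}, and Theorem~\ref{thm:minimal} are, in this order, Proposition~4.2, Theorem~4.5, Proposition~4.9, Theorem~4.10, and Theorem~4.12 of \citet{BGH}. Section~\ref{sec:existing} compares our argument with theirs, which is the only earlier proof we know of.

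\subsubsection*{Limitations}
What we contribute is the proof, not the statements. Our inequalities depend on choices and are usually redundant, so the facet weights of \citet{BGH} remain the better coordinates for computations. We do not revisit their analysis of particular constructions or their applications.

\subsection{Further Related Work}

The idea of treating the slack of a functional inequality as a piecewise linear function, and of checking it at vertices, is borrowed from the theory of the infinite group problem of \citet{GJ}. There it is applied to subadditivity; see \citet[Sections~3.2 and~3.3]{BHK}. Finite tests for the convexity of a CPWL function are known as well. Those of \citet[Proposition~3.6]{BGH} and \citet[Proposition~3.7]{gagneux} have one condition for each pair of regions that meet in codimension one.

For support functions of polytopes, Corollary~\ref{cor:cone} is the polyhedrality of the cone of Minkowski summands \citep{mcmullen73,meyer}, and the equivalence of the first and last conditions in Lemma~\ref{lem:coarsening} goes back to \citet{shephard}. The observation that convex summands are affine wherever their sum is affine is also classical; compare the study of extremal convex functions by \citet{johansen}. None of these results is assumed below. For minimal decompositions without a prescribed complex, we refer to \citet{tranwang}.

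\section{Preliminaries}\label{sec:prelims}

We keep the terminology of \citet{BGH}.

\subsection{Polyhedra and Polyhedral Complexes}

A \emph{polyhedron} $D$ is the solution set of a finite system of linear equations and weak inequalities in a finite-dimensional real vector space. Bounded polyhedra are \emph{polytopes}, and each polytope is the convex hull of its vertices. For $z\in D$, we also use the following facts \citep[Chapter~8]{schrijver}.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P:face} The smallest face of $D$ containing $z$ is obtained by turning the inequalities that are tight at $z$ into equations.
\item\label{P:ray} $D$ is unbounded if and only if it contains a half-line starting at $z$.
\item\label{P:vertex} If $D$ contains no line, then each nonempty face of $D$ contains a vertex of $D$.
\end{enumerate}

A \emph{polyhedral complex} $\complex$ is a finite family of polyhedra in $\R^d$, closed under taking faces, any two of which meet in a common, possibly empty, face. All our complexes are \emph{complete}, meaning that they cover $\R^d$. The set $\complex^d$ of $d$-dimensional members, called \emph{regions}, then covers $\R^d$ and determines $\complex$.

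A complex $\other$ is a \emph{coarsening} of $\complex$ if each region of $\complex$ lies in a region of $\other$. In this case, every $R\in\other^d$ is a union of regions of $\complex$. Indeed, an interior point of $R$ belongs to no other region of $\other$, so it lies in a region of $\complex$ contained in $R$, and we may take closures. Consequently,
\begin{equation}\label{eq:count}
\#\other^d\leq\#\complex^d,\quad\text{with equality only if }\other=\complex.
\end{equation}

\subsection{CPWL Functions}

A function $u\colon\R^d\to\R$ is \emph{compatible} with $\complex$ if it is affine on every region of $\complex$. It is \emph{CPWL} if it is compatible with some complex, and its \emph{number of pieces} $p(u)$ is the least number of regions of such a complex.

A convex CPWL function can be written as $g=\max\{a_1,\dots,a_k\}$ with affine functions $a_i$, none of which can be omitted. The sets $\{x\mid g(x)=a_i(x)\}$ are the regions of a complex $\complex_g$, and we call them the \emph{regions of $g$}. If $g$ is affine on a $d$-dimensional polyhedron, then it equals a single $a_i$ there, because finitely many hyperplanes cannot cover that polyhedron. Thus $g$ is compatible with $\complex$ if and only if $\complex_g$ is a coarsening of $\complex$. In particular, $p(g)=\#\complex_g^d$.

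A convex CPWL function $g'$ is a \emph{coarsening} of $g$ if $\complex_{g'}$ is a coarsening of $\complex_g$. By the previous paragraph, this just says that $g'$ is affine on every region of $g$.

We write $\VC$ for the vector space of functions compatible with $\complex$, and $\VCmod$ for its quotient by the affine functions. Convexity, regions, and numbers of pieces are well defined modulo affine functions. The classes of convex functions form a cone $\VCP\subseteq\VCmod$.

\section{A Midpoint Perspective on CPWL Functions}\label{sec:midpoints}

In this section, we describe $\VCP$ by finitely many midpoint inequalities and determine what their tightness means. For $u\colon\R^d\to\R$ and $x,e\in\R^d$, let
\[
\Delta u(x,e)\coloneqq u(x+e)-2u(x)+u(x-e).
\]
This expression is linear in $u$. It is zero if $u$ is affine and nonnegative if $u$ is convex.

\begin{definition}
A finite set $S\subseteq\R^d\times\R^d$ is a \emph{test set} for $\complex$ if every $u\in\VC$ with $\Delta u\geq0$ on $S$ is convex.
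\end{definition}

\begin{lemma}\label{lem:test}
Every complete polyhedral complex $\complex$ has a test set.
\end{lemma}

\begin{proof}
For each ordered pair of intersecting regions $P,Q$, possibly equal, choose a point $y\in P\cap Q$. The polyhedron
\[
T_{P,Q}\coloneqq\{(x,e)\mid x\in P\cap Q,\ x+e\in P,\ x-e\in Q\}
\]
contains $(y,0)$. Intersect it with a cube centered at $(y,0)$ to obtain a polytope $B_{P,Q}$, and let $S$ consist of the vertices of all these polytopes.

Suppose that $u\in\VC$ satisfies $\Delta u\geq0$ on $S$. The function $\Delta u$ is affine on $T_{P,Q}$, so it is nonnegative on $B_{P,Q}$. It vanishes at $(y,0)$, and every segment from $(y,0)$ to another point of $T_{P,Q}$ has an initial part in $B_{P,Q}$. Hence $\Delta u\geq0$ on all of $T_{P,Q}$.

Now take any line, with direction $e$, and any point $x$ on it. The regions meet the line in finitely many closed intervals that cover it. So there are regions $P,Q$ and $\varepsilon>0$ with $[x,x+\varepsilon e]\subseteq P$ and $[x-\varepsilon e,x]\subseteq Q$. Then $(x,\varepsilon e)\in T_{P,Q}$, and $\Delta u(x,\varepsilon e)\geq0$ says that the slope of $u$ along the line does not drop at $x$. Thus $u$ is convex on every line.
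\end{proof}

From now on, we fix a complex $\complex$ and an arbitrary test set $S$ for it.

\begin{corollary}\label{cor:cone}
The space $\VCmod$ is finite-dimensional, and
\[
\VCP=\{u\in\VCmod\mid \Delta u(s)\geq0\text{ for all }s\in S\}
\]
is a polyhedral cone that contains no line.
\end{corollary}

\begin{proof}
The formula holds because $S$ is a test set. If $\Delta u=0$ on $S$, then both $u$ and $-u$ are convex, so $u$ is affine. Therefore $u\mapsto(\Delta u(s))_{s\in S}$ embeds $\VCmod$ linearly into $\R^S$, and $\VCP$ is the preimage of the nonnegative orthant.
\end{proof}

For $u\in\VCmod$, let $\supp(u)\coloneqq\{s\in S\mid\Delta u(s)\neq0\}$. Although we know nothing about the position of the elements of $S$, these supports detect coarsenings.

\begin{lemma}\label{lem:coarsening}
For $g,g'\in\VCP$, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $g'$ is a coarsening of $g$;
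\item $\supp(g')\subseteq\supp(g)$;
\item $g-\varepsilon g'$ is convex for some $\varepsilon>0$, and hence for every smaller one.
\end{enumerate}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). Suppose that $\Delta g(x,e)=0$. Let $R=\{g=a\}$ be a region of $g$ containing $x$, where $a\leq g$ is affine. The two nonnegative numbers $(g-a)(x\pm e)$ add up to $\Delta g(x,e)=0$, so $x\pm e\in R$. As $g'$ is affine on $R$, we get $\Delta g'(x,e)=0$.

(ii)$\Rightarrow$(iii). Since $S$ is finite, $\Delta g-\varepsilon\Delta g'\geq0$ holds on $S$ for small $\varepsilon>0$.

(iii)$\Rightarrow$(i). On a region of $g$, the convex function $\varepsilon g'=g-(g-\varepsilon g')$ is also concave, and therefore affine.
\end{proof}

The next example is not needed for the proof, but it shows a familiar test set.

\begin{example}[Submodularity]
Let $\complex$ be the fan cut out by the hyperplanes $x_i=x_j$, and let $\ind_A$ denote the indicator vector of $A\subseteq\{1,\dots,d\}$. The points $\ind_{A\cap B}$ and $\ind_{A\cup B}$ lie in a common region and have the same midpoint as $\ind_A$ and $\ind_B$. So every $u\in\VC$ satisfies
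\[
\Delta u\Bigl(\frac{\ind_A+\ind_B}{2},\frac{\ind_A-\ind_B}{2}\Bigr)
=u(\ind_A)+u(\ind_B)-u(\ind_{A\cap B})-u(\ind_{A\cup B}).
\]
By a theorem of \citet{lovasz}, $u$ is convex exactly when $A\mapsto u(\ind_A)$ is submodular. In our language, the pairs on the left form a test set.
\end{example}

\section{Decomposition Polyhedra}\label{sec:decomp}

In this section, we prove the structure theorem. All definitions are those of \citet{BGH}. Functions are taken modulo affine functions, and we fix $f\in\VCmod$.

\begin{definition}
The \emph{decomposition polyhedron} $\decomp{\complex}{f}$ is the set of pairs $(g,h)\in\VCP\times\VCP$ with $g-h=f$.
\end{definition}

\begin{proposition}\label{prop:polyhedron}
The set $\decomp{\complex}{f}$ is a polyhedron that contains no line. The projection $(g,h)\mapsto g$ maps it bijectively onto $\VCP\cap(\VCP+f)$.
\end{proposition}

\begin{proof}
By Corollary~\ref{cor:cone}, $\VCP\times\VCP$ is a polyhedral cone without lines, and $\decomp{\complex}{f}$ is its intersection with the affine subspace given by $g-h=f$. This equation determines $h=g-f$, and $h\in\VCP$ then means $g\in\VCP+f$.
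\end{proof}

The inequalities defining $\decomp{\complex}{f}$ are $\Delta g(s)\geq0$ and $\Delta h(s)\geq0$ for $s\in S$. By \ref{P:face}, the smallest face containing a decomposition $(g,h)$ is therefore
\begin{equation}\label{eq:face}
F(g,h)=\{(g',h')\in\decomp{\complex}{f}\mid\supp(g')\subseteq\supp(g),\ \supp(h')\subseteq\supp(h)\}.
\end{equation}
Lemma~\ref{lem:coarsening} offers two ways to read these inclusions. Condition (iii) leads to the bounded faces, and condition (i) leads to the vertices.

\begin{definition}
A decomposition $(g,h)\in\decomp{\complex}{f}$ is \emph{reduced} if $\phi=0$ is the only $\phi\in\VCP$ for which both $g-\phi$ and $h-\phi$ are convex.
\end{definition}

\begin{theorem}\label{thm:reduced}
The reduced decompositions are exactly the points of the bounded faces of $\decomp{\complex}{f}$.
\end{theorem}

\begin{proof}
A decomposition $(g,h)$ lies in no bounded face if and only if $F(g,h)$ is unbounded. By \ref{P:ray}, this means that $F(g,h)$ contains a half-line starting at $(g,h)$. Since the difference of the two components is fixed, such a half-line has the form $\{(g+t\phi,h+t\phi)\mid t\geq0\}$ with $\phi\in\VCmod\setminus\{0\}$. By \eqref{eq:face}, a half-line of this form lies in $F(g,h)$ if and only if
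\[
\Delta\phi\geq0\text{ on }S\qquad\text{and}\qquad\supp(\phi)\subseteq\supp(g)\cap\supp(h).
\]
The first condition says that $\phi\in\VCP$. Given this, Lemma~\ref{lem:coarsening} shows that the second one holds if and only if $g-\varepsilon\phi$ and $h-\varepsilon\phi$ are convex for some $\varepsilon>0$. As we may rescale $\phi$, such a nonzero $\phi$ exists if and only if $(g,h)$ is not reduced.
\end{proof}

\begin{definition}
A pair $(g',h')$ of convex CPWL functions is a \emph{coarsening} of $(g,h)\in\decomp{\complex}{f}$ if $g'-h'=f$, $g'$ is a coarsening of $g$, and $h'$ is a coarsening of $h$. It is \emph{trivial} if $\complex_{g'}=\complex_g$ and $\complex_{h'}=\complex_h$.
\end{definition}

\begin{proposition}\label{prop:faces}
For $(g,h)\in\decomp{\complex}{f}$, the face $F(g,h)$ is the set of all coarsenings of $(g,h)$. The non-trivial coarsenings are those lying in a proper face of $F(g,h)$.
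\end{proposition}

\begin{proof}
Each region of $\complex$ lies in a region of $g$ and in a region of $h$, so every coarsening of $(g,h)$ belongs to $\decomp{\complex}{f}$. The first claim now follows from \eqref{eq:face} and Lemma~\ref{lem:coarsening}. By \eqref{eq:count}, a coarsening $(g',h')$ is trivial if and only if $(g,h)$ is in turn a coarsening of $(g',h')$. By the first claim, this is equivalent to $F(g',h')=F(g,h)$.
\end{proof}

\begin{theorem}\label{thm:vertices}
For $(g,h)\in\decomp{\complex}{f}$, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item every coarsening of $(g,h)$ is trivial;
\item $(g,h)$ is a vertex of $\decomp{\complex}{f}$;
\item $(g,h)$ is a vertex of $\decomp{\other}{f}$ whenever $g$ and $h$ are compatible with the complex $\other$.
\end{enumerate}
\end{theorem}

\begin{proof}
Being a vertex means that $F(g,h)=\{(g,h)\}$. By Proposition~\ref{prop:faces}, it thus means that $(g,h)$ is its own only coarsening. This condition implies (i) and does not refer to the complex, which proves (ii)$\Rightarrow$(i) and (ii)$\Leftrightarrow$(iii). If $(g,h)$ is not a vertex, then \ref{P:vertex} provides a vertex that is a proper face of $F(g,h)$. By Proposition~\ref{prop:faces}, this vertex is a non-trivial coarsening.
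\end{proof}

\begin{definition}
A decomposition $(g,h)\in\decomp{\complex}{f}$ is \emph{minimal} if no $(g',h')\in\decomp{\complex}{f}$ satisfies $p(g')\leq p(g)$ and $p(h')\leq p(h)$ with at least one strict inequality.
\end{definition}

\begin{theorem}\label{thm:minimal}
Every minimal decomposition in $\decomp{\complex}{f}$ is a vertex.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:vertices}, a decomposition $(g,h)$ that is not a vertex has a non-trivial coarsening $(g',h')$, which lies in $\decomp{\complex}{f}$ by Proposition~\ref{prop:faces}. By \eqref{eq:count}, we have $p(g')\leq p(g)$ and $p(h')\leq p(h)$, and one of these inequalities is strict.
\end{proof}

\begin{remark}
Regularity of $\complex$, that is, $\complex=\complex_g$ for some convex $g$, only serves to guarantee that decompositions exist. In that case $f$ is affine on the regions of $g$. The step (i)$\Rightarrow$(ii) of Lemma~\ref{lem:coarsening}, which does not use the convexity of $g'$, gives $\supp(f)\subseteq\supp(g)$. Hence $(f+\lambda g,\lambda g)\in\decomp{\complex}{f}$ for large $\lambda$.
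\end{remark}

\section{Analysis of the Existing Proof}\label{sec:existing}

\citet{BGH} encode a function by the jumps of its gradient across the faces of codimension one. Their Lemmas~3.1 and~3.2 show that the resulting weights are exactly those that are balanced around each face of codimension two. These two lemmas could be left out of their proof of the structure theorem, which only needs the encoding to be injective. Even then, three separate geometric arguments remain, and none of them occurs above.

\begin{enumerate}
\item To show that nonnegative weights imply convexity, they move a violating segment off the faces of codimension two and control the error by a Lipschitz estimate (their Proposition~3.6). Lemma~\ref{lem:test} admits all pairs of intersecting regions, so every line can be used as it is.
\item To show that the weights determine the function modulo affine functions, they pass from each region to its neighbors, which relies on the adjacency graph being connected (their Lemma~3.4). In Corollary~\ref{cor:cone}, we apply the convexity test to $u$ and $-u$.
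\item To relate supports to coarsenings, they recover the regions of $g$ from the connected components of the complement of its breakpoint set (their Lemma~4.8). In Lemma~\ref{lem:coarsening}, we apply the convexity test to $g-\varepsilon g'$.
\end{enumerate}

The same Lemma~\ref{lem:coarsening} also yields the bounded faces, for which they use a separate argument with recession cones and faces of Minkowski sums (their Proposition~4.6). Our last steps, from tight inequalities to vertices and then to minimal decompositions, follow their plan.

\section{Outlook}

The proof of Lemma~\ref{lem:test} only uses that the regions are finitely many polyhedra covering $\R^d$. This indicates how little the structure theorem depends on the geometry of the complex. Quantitative questions are a different matter. In particular, our argument does not address Problem~9.1 of \citet{BGH}, which asks for decompositions with $p(g)$ and $p(h)$ polynomial in $d$ and $p(f)$.

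\end{document}
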